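# UNIVERSALITY OF THE LOG LOG FACTOR IN ADAPTIVE HYPOTHESIS TESTING

Claude

*Autonomous unpublished manuscript*

A function is observed in Gaussian white noise of level $\varepsilon$. Spokoiny showed that, in testing $f=0$ against Besov alternatives, ignorance of the smoothness can be paid for by multiplying $\varepsilon$ by $(\ln\ln\varepsilon^{-2})^{1/4}$. We prove that this factor is universal. Up to a two-point modulus term, it suffices for every nested family of symmetric convex classes, every null hypothesis contained in them, and every norm. No formula for the minimax rates or tests is needed. We also prove a general converse. For nested classes with polynomial rates, defined through the magnitudes of coefficients in an orthonormal basis, the adaptive detection rate is the minimax rate at error probability $1/\ln\varepsilon^{-2}$. If these classes are quadratically convex, the full factor must be paid. The method also gives adaptive estimators of arbitrary bounded functionals.

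*AMS subject classifications.* Primary 62G10; secondary 62G20, 62C20.

*Key words and phrases.* Adaptive factor, composite hypothesis, minimax testing, convex class, Föllmer drift, hypercontractivity.

## 1. Introduction

Consider the observation model

$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le 1, \tag{1.1}$$

with $f\in L_2[0,1]$ and a Brownian motion $W$. A null hypothesis about $f$ is to be tested against those functions of a class $K$ that lie at distance at least $\varrho$ from it. The smallest workable $\varrho$ is the minimax rate $\varrho_K(\varepsilon)$. For the null $f=0$, the $L_2$-distance and a Sobolev ball of smoothness $s$, its order is $\varepsilon^{4s/(4s+1)}$ [Ingster (1993)].

Spokoiny (1996) asked what is lost when $K$ is unknown. For a range of Besov balls he built one wavelet test attaining all the rates $\varrho_K(\varepsilon t_\varepsilon)$, where

$$t_\varepsilon=(\ln\ln\varepsilon^{-2})^{1/4}.$$

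For integrability index $p\ge2$ he proved that this *adaptive factor* cannot be reduced.

The same factor was later found for parametric and linear null hypotheses [Horowitz and Spokoiny (2001), Baraud, Huet and Laurent (2003), Gayraud and Pouet (2005)] and in mildly ill-posed inverse problems [Ingster, Sapatinas and Suslina (2012)]. Sharp results for ellipsoids and Besov bodies are given by Ingster and Suslina (2003), Chapter 7. Kotekal and Gao (2023) describe a cost of adaptation for sparse additive models built on a general reproducing kernel space.

These works rely on explicit test statistics and explicit priors. They leave open whether the factor comes from those constructions or from adaptive testing itself. They also give nothing for a class or a null hypothesis for which no optimal test is known. The standard general device, a majority vote over independent replications, yields only the factor $t_\varepsilon^2$.

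We show that $t_\varepsilon$ suffices for all nested symmetric convex classes, all null hypotheses inside them and all norms, up to a modulus term (Theorem 2.2). The reason is a fourth-root law: lowering the error probability to $e^{-L}$ costs a factor $L^{1/4}$ in the noise level, whereas majority vote costs $L^{1/2}$ (Theorem 2.1). Such a gain is known for ellipsoids [Baraud (2002)] and for several problems on discrete distributions [Diakonikolas, Gouleakis, Kane, Peebles and Price (2021)]. Here it follows from symmetry and convexity alone. Neither assumption can simply be dropped (Proposition 2.6).

The lower bound has a general form as well. Spokoiny's priors live on different resolution levels, which makes their likelihood ratios independent. For arbitrary solid classes, we show that hard priors of different energies can always be modified so that their likelihood ratios are nearly uncorrelated (Theorem 2.3). This determines the adaptive rate for such classes (Theorem 2.4).

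Section 2 contains the definitions and the results, including an application to functionals. Section 3 describes the procedures. All proofs are in Section 4.

## 2. Main results

### 2.1. Model and testing problem

Write $P_f^\varepsilon$ for the law of the observation (1.1) and $\|\cdot\|$ for the $L_2$-norm. Only the Hilbert space structure is used, so the domain of $f$ is immaterial. Tests and estimators may be randomized. For $\Theta_0,\Theta_1\subset L_2$ put

$$\gamma_\varepsilon(\Theta_0,\Theta_1)=\inf_\phi\Big\{\sup_{f\in\Theta_0}E_f\phi+\sup_{f\in\Theta_1}E_f(1-\phi)\Big\},$$

where a supremum over the empty set is zero. This quantity is nondecreasing in $\varepsilon$.

Let $\mathscr H$ be a nonempty set of functions, the null hypothesis. Let $|\cdot|_*$ be a seminorm on a linear space containing all the sets considered. The alternative defined by a class $K$ is

$$\mathscr F(K,\varrho)=\Big\{f\in K:\ \inf_{g\in\mathscr H}|f-g|_*\ge\varrho\Big\}.$$

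The error probabilities of a test are

$$\alpha(\phi)=\sup_{f\in\mathscr H}E_f\phi,\qquad \beta(\phi,K,\varrho)=\sup_{f\in\mathscr F(K,\varrho)}E_f(1-\phi).$$

Fix an orthonormal basis and identify $f$ with its coefficient sequence $\theta$. A class $K$ is *solid* if $\theta\in K$ and $|\theta_k'|\le|\theta_k|$ for all $k$ imply $\theta'\in K$. It is *quadratically convex* if $\{(\theta_k^2):\theta\in K\}$ is convex [Donoho, Liu and MacGibbon (1990)]. We treat two cases.

**(C)** $K$ is convex, $K=-K$ and $\mathscr H\subset K$. The null and the seminorm are otherwise arbitrary.

**(S)** $K$ is solid but need not be convex, $\mathscr H=\{0\}$ and $|\cdot|_*=\|\cdot\|$.

The class need not be bounded. Thus, for a linear null such as additivity, (C) allows $K$ to be the sum of $\mathscr H$ and a smoothness ball. An inverse problem with an injective linear operator $A$ is covered by passing to $AK$, $A\mathscr H$ and $|g|_*=\|A^{-1}g\|$. Case (S) includes all Besov bodies, weak $\ell_p$ balls and sparsity classes.

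### 2.2. Minimax rate for small error probabilities

Define

$$\varrho_K(\varepsilon,L)=\inf\big\{\varrho>0:\ \gamma_\varepsilon(\mathscr H,\mathscr F(K,\varrho))\le e^{-L}\big\},\qquad \varrho_K(\varepsilon)=\varrho_K(\varepsilon,\ln2),$$

and the modulus

$$\omega_K(\delta)=\sup\{|h|_*:\ h\in K,\ \|h\|\le\delta\}.$$

In both cases $K\subset\lambda K$ for $\lambda\ge1$, so $\omega_K(\lambda\delta)\le\lambda\omega_K(\delta)$. If $\mathscr H$ is a cone, rescaling the data also gives

$$\varrho_K(\lambda\varepsilon)\le\varrho_{\lambda K}(\lambda\varepsilon)=\lambda\varrho_K(\varepsilon),\qquad\lambda\ge1. \tag{2.1}$$

**THEOREM 2.1.** *Let $\varepsilon>0$ and $L\ge1$.*

(i) *In case* (C),
$$\varrho_K(\varepsilon,L)\le\varrho_{3K}(5\varepsilon L^{1/4})+8\,\omega_K(\varepsilon L^{1/2}).$$

(ii) *In case* (S),
$$\varrho_K(\varepsilon,L)\le13\,\varrho_K(\varepsilon L^{1/4})+46\,\varepsilon L^{1/2}.$$

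(iii) *In case* (S), *if $K$ is quadratically convex, then $\varrho_K(\varepsilon,L)\ge\varrho_K(\varepsilon L^{1/4})/9$.*

REMARK 2.1. If $\mathscr H$ is a cone, the first term in (i) is at most $5\varrho_K(\varepsilon L^{1/4})$ by (2.1). The second term cannot be omitted: for $\mathscr H=\{0\}$, simple alternatives already give $\varrho_K(\varepsilon,L)\ge\omega_K(\varepsilon L^{1/2})/2$.

### 2.3. Adaptive testing

A *scale* is a family of classes totally ordered by inclusion. The following theorem is the main result of the paper.

**THEOREM 2.2.** *Let $\varepsilon\le e^{-4}$, and let $\{K_\sigma\}$ be a union of at most $\ln\varepsilon^{-2}$ scales. If the classes satisfy* (C), *put*

$$R_\sigma=\varrho_{3K_\sigma}(7\varepsilon t_\varepsilon)+14\,\omega_{K_\sigma}(\varepsilon t_\varepsilon^2).$$

*If they satisfy* (S), *put $R_\sigma=18\varrho_{K_\sigma}(\varepsilon t_\varepsilon)+80\varepsilon t_\varepsilon^2$. In either case there is a test $\phi_\varepsilon$ with*

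$$\alpha(\phi_\varepsilon)+\sup_{\sigma:\ \varepsilon\le R_\sigma<1}\beta(\phi_\varepsilon,K_\sigma,2R_\sigma)\le\frac1{\ln\varepsilon^{-2}}.$$

REMARK 2.2. The modulus term is at most $14t_\varepsilon^2\,\omega_{K_\sigma}(\varepsilon)$. It matters only when the minimax rate is within a factor of order $t_\varepsilon^2$ of the two-point modulus. For the $L_2$-distance it is at most $14\varepsilon t_\varepsilon^2$. Hence, for any conical null and any scale of type (C) with $L_2$-rates polynomially slower than $\varepsilon$, one test attains a constant multiple of every rate $\varrho_{K_\sigma}(\varepsilon t_\varepsilon)$.

REMARK 2.3. Several scales are allowed in order to cover families with several parameters. For Besov bodies, replace $q$ by $\infty$ and the radius by its upper bound, and round $1/p$ upward on a grid of $\lfloor\ln\varepsilon^{-2}\rfloor$ points. This enlarges each body and changes its minimax rate by a bounded factor. Spokoiny's upper bound then follows from the nonadaptive rate alone.

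The lower bound needs no convexity, nesting or assumption on the rates.

**THEOREM 2.3.** *Let $m\ge2$, and let $K_1,\dots,K_m$ satisfy* (S) *in the same basis. Suppose that*

$$0<r_j<\varrho_{K_j}(\varepsilon,\ln m)\quad(j\le m),\qquad r_{j+1}\ge2r_j\quad(j<m).$$

*Then, with an absolute constant $C$, every test $\phi$ and every $\delta>0$ satisfy*

$$\alpha(\phi)+\max_j\beta(\phi,K_j,\delta r_j)\ge1-C\Big(\delta^2+\frac1{\ln m}\Big).$$

Thus Bonferroni's correction is optimal up to a constant factor in the radii, as soon as the radii are geometrically separated.

Call a scale $\{K_s:s_*\le s\le s^*\}$ *regular* if, uniformly in $s$,

$$\varrho_{K_s}(\varepsilon)=\varepsilon^{a(s)}(\ln\varepsilon^{-1})^{O(1)},\qquad\varepsilon\to0,$$

where $a$ is a continuous nonconstant function with values in $(0,1)$.

**THEOREM 2.4.** *Let $\{K_s\}$ be a regular scale of type* (S), *and put*

$$\varrho_s^*(\varepsilon)=\varrho_{K_s}(\varepsilon,\ln\ln\varepsilon^{-2}).$$

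(i) *There are tests with $\alpha(\phi_\varepsilon)+\sup_s\beta(\phi_\varepsilon,K_s,30\varrho^*_s(\varepsilon))\to0$.*

(ii) *If $\delta_\varepsilon\to0$, then all tests satisfy $\alpha(\phi_\varepsilon)+\sup_s\beta(\phi_\varepsilon,K_s,\delta_\varepsilon\varrho^*_s(\varepsilon))\ge1-o(1)$.*

(iii) *For small $\varepsilon$ and all $s$,*
$$\varrho_{K_s}(\varepsilon)\le\varrho^*_s(\varepsilon)\le14\,\varrho_{K_s}(\varepsilon t_\varepsilon).$$
*If the classes are quadratically convex, then also $\varrho_s^*(\varepsilon)\ge\varrho_{K_s}(\varepsilon t_\varepsilon)/9$.*

REMARK 2.4. The adaptive rate is therefore $\varrho_{K_s}(\varepsilon t_\varepsilon)$ for every regular scale of solid, quadratically convex classes. Without quadratic convexity it is still $\varrho^*_s(\varepsilon)$, but this can be of smaller order. Besov bodies with $p<2$ are an example; see Ingster and Suslina (2003). We claim no matching lower bound for a general problem of type (C).

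### 2.4. Results for estimation of functionals

Spokoiny attributed the contrast between his log log factor and the logarithmic factor of Lepski (1990) to the boundedness of the loss. Both upper bounds are cases of one inequality.

Let $\{K_\sigma\}$ be a scale of symmetric convex classes, and let $F:\bigcup_\sigma3K_\sigma\to[0,1]$ be any functional. Let $r_\sigma(\varepsilon)$ be the infimum of the numbers $r$ for which some estimator has $P_f^\varepsilon(|\hat F-F(f)|>r)\le1/4$ for all $f\in3K_\sigma$. Put

$$\Omega_\sigma(\delta)=\sup\{|F(f)-F(g)|:\ f,g\in3K_\sigma,\ \|f-g\|\le\delta\}.$$

**THEOREM 2.5.** *For $\varepsilon<1$ and $L\ge1$ let*

$$R'_\sigma=2r_\sigma(5\varepsilon L^{1/4})+\Omega_\sigma(8\varepsilon L^{1/2})+\varepsilon .$$

*There is one estimator $\hat F\in[0,2]$ such that, for all $\sigma$ and all $f\in K_\sigma$,*

$$P_f^\varepsilon\big(|\hat F-F(f)|>4R'_\sigma\big)\le6e^{-L}\log_2\varepsilon^{-1}.$$

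REMARK 2.5. For a rate in probability take $L=2\ln\ln\varepsilon^{-2}$. For mean squared error $O((R'_\sigma)^2)$ take $L=\ln\varepsilon^{-3}$. With the latter choice, the second term gives the rate of Lepski (1990) for $f(t_0)$. The first term gives the rate of Efromovich and Low (1996) for $\|f\|^2$ with $s<1/4$. Both rates are optimal, so neither power of $L$ can be lowered in general. For linear functionals and error measured in probability, see Cai and Low (2006).

### 2.5. The role of symmetry and convexity

For unrestricted scales the majority-vote factor $t_\varepsilon^2$ can be necessary.

**PROPOSITION 2.6.** *Let $\mathscr H=\{0\}$ and $|\cdot|_*=\|\cdot\|$. There is a scale of convex classes $K_a$, $1/3\le a\le2/3$, with $\varrho_{K_a}(\varepsilon)\le C\varepsilon^a$, for which all tests satisfy*

$$\alpha(\phi_\varepsilon)+\sup_a\beta\big(\phi_\varepsilon,K_a,(\varepsilon t_\varepsilon^2/4)^a\big)\ge1-o(1).$$

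*The same holds for the symmetric classes $K_a\cup(-K_a)$.*

## 3. Test procedure

### 3.1. A minimax test

For a prior $\pi$ write $P_\pi^\varepsilon=\int P_f^\varepsilon\,\pi(df)$. All these laws are dominated by $P_0^\varepsilon$. For nonempty $\Theta_0,\Theta_1$, the minimax theorem of Le Cam [Kraft (1955), Theorem 5] states that

$$\gamma_\varepsilon(\Theta_0,\Theta_1)=\sup_{\pi_0,\pi_1}\int\min(dP^\varepsilon_{\pi_0},dP^\varepsilon_{\pi_1}), \tag{3.1}$$

where $\pi_i$ runs over the finitely supported priors on $\Theta_i$. By weak-* compactness, some test attains the infimum defining $\gamma_\varepsilon$. We call it a minimax test. Our procedures are assembled from such tests, and we make no claim about their computational cost.

### 3.2. An adaptive test

Put $J=\lfloor\log_2\varepsilon^{-1}\rfloor$ and $L=3\ln\ln\varepsilon^{-2}$. For each scale $\mathscr K$ of the family and each $j=0,\dots,J$, let

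$$\Theta_{\mathscr K,j}=\bigcup\big\{\mathscr F(K,2^{-j}):\ K\in\mathscr K,\ \varrho_K(\varepsilon,L)<2^{-j}\big\}.$$

Let $\phi_{\mathscr K,j}$ be a minimax test of $\mathscr H$ against $\Theta_{\mathscr K,j}$, and define

$$\phi_\varepsilon=\max_{\mathscr K,j}\phi_{\mathscr K,j}. \tag{3.2}$$

REMARK 3.1. The classes are grouped by their rates, so no smoothness index is needed. The inner logarithm in $t_\varepsilon$ counts the dyadic radii. The outer one comes from the union bound. The exponent $1/4$ comes from Theorem 2.1.

### 3.3. An adaptive estimator

We modify the binary search estimator of Donoho and Liu (1991). Take $L$ as in Theorem 2.5, and let $K^{(j)}=\bigcup\{K_\sigma:R_\sigma'\le2^{-j}\}$. For an integer $k$, let $\psi_{j,k}\in\{0,1\}$ be the decision of a minimax test of

$$\{f\in K^{(j)}:F(f)\le k2^{-j}\}\quad\text{against}\quad\{f\in K^{(j)}:F(f)\ge(k+1)2^{-j}\}. \tag{3.3}$$

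Start with $I_0=[0,2]$. Given $I_{j-1}=2^{-j}[2k,2k+4]$, set

$$I_j=\begin{cases}2^{-j}[2k,\,2k+2],&\text{if }\psi_{j,2k+1}=0,\\ 2^{-j}[2k+2,\,2k+4],&\text{if }\psi_{j,2k+1}=\psi_{j,2k+2}=1,\\ 2^{-j}[2k+1,\,2k+3],&\text{otherwise.}\end{cases}$$

The estimator $\hat F$ is the midpoint of $I_J$. The intervals are nested, so later steps, which presume too much about $f$, cannot undo earlier ones.

## 4. Proofs

We write KL for relative entropy, TV for total variation distance and $\mathscr L(Y)$ for the law of $Y$. When all signals lie in a finite-dimensional subspace, the projection of the data on it is sufficient. We may then work in $\mathbb R^n$. The superscript $\varepsilon$ is dropped when $\varepsilon=1$.

We use four standard facts. In them, $G$ is a standard normal vector independent of the other variables. For (F3) and (F4), see Bakry, Gentil and Ledoux (2014), Chapter 5.

**(F1)** $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

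**(F2)** By convexity of KL,
$$\mathrm{KL}\big(\mathscr L(Y,h+\tau G)\,\|\,\mathscr L(Y,\tau G)\big)\le E\|h\|^2/(2\tau^2).$$

**(F3)** For $N=N(a,vI)$, the logarithmic Sobolev inequality reads
$$\mathrm{KL}(\mu\|N)\le\frac v2\int\|\nabla\ln(d\mu/dN)\|^2\,d\mu.$$
It implies that, for $0\le\lambda\le1$,
$$\mathrm{KL}\big(\mathscr L(\lambda Y+\sqrt{1-\lambda^2}\,G)\,\|\,N(0,I)\big)\le\lambda^2\,\mathrm{KL}\big(\mathscr L(Y)\,\|\,N(0,I)\big).$$
In particular, multiplying the signal by $\lambda$ multiplies $\mathrm{KL}(P_\pi\|P_0)$ by at most $\lambda^2$.

**(F4)** Let $Q_ru(x)=Eu(rx+\sqrt{1-r^2}\,G)$. Under the standard normal law, hypercontractivity gives
$$E[u\,Q_{1/3}v]\le\|u\|_{4/3}\|v\|_{4/3}.$$

### 4.1. Proof of Theorem 2.1(i)

We first show that two mixtures which overlap by $e^{-L}$ differ by a random shift of size $\sqrt L$, taken from the convex hulls of the hypotheses. The tool is the drift of Föllmer (1985); see also Lehec (2013). That this drift stays in the convex hull of the gradients was exploited by Eldan (2018).

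**LEMMA 4.1.** *Let $\pi_0,\pi_1$ have finite supports $S_0,S_1\subset\mathbb R^n$, and suppose that $\int\min(dP_{\pi_0},dP_{\pi_1})\ge e^{-L}$. Then there are random vectors $\theta_0\in S_0$, $\theta_1\in S_1$, $Z_0$, $Z_1$ and $h$ such that each $Z_i$ is standard normal and independent of $\theta_i$, and*

$$\theta_0+Z_0=\theta_1+h+Z_1,\qquad h\in\operatorname{conv}S_0-\operatorname{conv}S_1,\qquad E\|h\|^2\le8L.$$

PROOF. Let $p_i$ be the Lebesgue density of $P_{\pi_i}$. Put $A=\int\sqrt{p_0p_1}\ge e^{-L}$ and $q=\sqrt{p_0p_1}/A$. Then

$$\mathrm{KL}(q\|p_0)+\mathrm{KL}(q\|p_1)=-2\ln A\le2L. \tag{4.1}$$

The vector $x+\nabla\ln p_i(x)$ is a posterior mean, so it lies in $\operatorname{conv}S_i$. Hence $g=q/p_0$ satisfies $\nabla\ln g\in D/2$, where $D=\operatorname{conv}S_1-\operatorname{conv}S_0$ is compact and convex.

Let $(\theta_0,X)$ have the joint density $\pi_0(\theta)\varphi(x-\theta)g(x)$, where $\varphi$ is the standard normal density. Then $X\sim q$. Given $\theta_0$, the vector $X-\theta_0$ has a density $w$ with respect to $N(0,I)$, proportional to $g(\theta_0+\cdot)$.

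Put $w_t(z)=Ew(z+\sqrt{1-t}\,G)$, and reweight the law of a Brownian motion $B$ by $w(B_1)$. Under the new law, $B_1$ has the conditional distribution of $X-\theta_0$. By Girsanov's theorem,

$$B_1=Z_0+\int_0^1u_t\,dt,\qquad u_t=\nabla\ln w_t(B_t),\qquad E\int_0^1\|u_t\|^2dt=2\int w\ln w\;\varphi\,dz,$$

with $Z_0$ standard normal. This holds for each value of $\theta_0$, so $Z_0$ is independent of $\theta_0$.

The vector $\nabla\ln w_t$ is a weighted average of values of $\nabla\ln w$. Therefore $u_t\in D/2$, and $h_0=\int_0^1u_t\,dt\in D/2$. The joint law of $(\theta_0,X)$ has relative entropy $E\ln g(X)=\mathrm{KL}(q\|p_0)$ with respect to $\pi_0(\theta)\varphi(x-\theta)$. By the chain rule and Jensen's inequality,

$$X=\theta_0+Z_0+h_0,\qquad E\|h_0\|^2\le2\,\mathrm{KL}(q\|p_0).$$

In the same way, $X=\theta_1+Z_1+h_1$ with $h_1\in-D/2$ and $E\|h_1\|^2\le2\,\mathrm{KL}(q\|p_1)$. Make the two triples conditionally independent given $X$, and put $h=h_1-h_0\in-D$. By (4.1),

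$$E\|h\|^2\le2E\|h_0\|^2+2E\|h_1\|^2\le8L. \qquad\square$$

The shift $h$ depends on the noise $Z_1$, so $\theta_1+h$ cannot yet serve as a random signal. We remove the dependence by adding noise of level $\tau$ twice, once to $h$ and once to $Z_1$. Each addition gains a factor $\tau^{-2}$, which explains the fourth root. Related uses of noise or subsampling against a data-dependent choice appear in Russo and Zou (2016) and Blanc and Valiant (2024).

**LEMMA 4.2.** *Let $L\ge1$ and $\gamma_\varepsilon(\Theta_0,\Theta_1)>e^{-L}$. Put*

$$\Delta=\{h\in\operatorname{conv}\Theta_0-\operatorname{conv}\Theta_1:\ \|h\|\le8\varepsilon\sqrt L\}.$$

*Then $\gamma_{5\varepsilon L^{1/4}}(\Theta_0,\Theta_1+\Delta)\ge3/4$.*

PROOF. Rescale to $\varepsilon=1$. Choose priors by (3.1) and apply Lemma 4.1. Let $G,G'$ be further independent standard normal vectors. Put $\tau^2=12\sqrt L$ and

$$U=(\theta_1,\ h+\tau G),\qquad V=Z_1+\tau G'.$$

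Mutual information is the least relative entropy with respect to a product law. Since $Z_1$ is independent of $(\theta_1,\tau G)$, (F2) gives

$$I(U;Z_1)\le\frac{E\|h\|^2}{2\tau^2}\le\frac{4L}{\tau^2}.$$

Now apply (F3), with $\lambda^2=(1+\tau^2)^{-1}$, to the conditional law of $Z_1$ given $U$. The marginal law of $Z_1$ is standard normal, so

$$I(U;V)\le\frac{I(U;Z_1)}{1+\tau^2}\le\frac{4L}{\tau^4}=\frac1{36}.$$

Let $V'$ be a copy of $V$ independent of everything else. By (F1), the laws of $(U,V)$ and $(U,V')$ are within $1/8$ in total variation. Hence so are the laws of

$$\theta_1+h+\tau G+V=\theta_0+(Z_0+\tau G+\tau G')\qquad\text{and}\qquad(\theta_1+h)+(\tau G+V').$$

Each of these vectors is a signal plus independent normal noise of variance $1+2\tau^2\le25\sqrt L$. The first signal lies in $\Theta_0$. By Markov's inequality, the second lies in $\Theta_1+\Delta$ with probability at least $7/8$. Thus the two maximal error probabilities of any test sum to at least $1-1/8-1/8$. $\square$

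To prove (i), take $0<\varrho<\varrho_K(\varepsilon,L)$. Apply Lemma 4.2 with $\Theta_0=\mathscr H$ and $\Theta_1=\mathscr F(K,\varrho)$. By (C), $\Delta\subset2K$. Every $h\in\Delta$ has $h/8\in K$, and therefore $|h|_*\le b:=8\omega_K(\varepsilon\sqrt L)$. If $\varrho>b$, then

$$\Theta_1+\Delta\subset\mathscr F(3K,\varrho-b),$$

so $\varrho-b\le\varrho_{3K}(5\varepsilon L^{1/4})$. Letting $\varrho$ increase to $\varrho_K(\varepsilon,L)$ proves (i). $\square$

### 4.2. Proof of Theorem 2.1(ii) and (iii)

The next two lemmas are also used for the lower bound.

**LEMMA 4.3.** *In case* (S), *let $L>0$ and $0<\varrho<\varrho_K(\varepsilon,L)$. There is a finitely supported prior $\pi$ on $K$, involving finitely many coordinates and invariant under their sign changes, such that*

$$\|\theta\|=\varrho/\sqrt2\quad\pi\text{-a.s.},\qquad\mathrm{KL}(P^\varepsilon_\pi\|P^\varepsilon_0)\le4L.$$

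PROOF. Rescale to $\varepsilon=1$. Use (3.1) at a radius slightly larger than $\varrho$. Set all coordinates beyond some $n$ to zero, with $n$ so large that every support point keeps norm at least $\varrho$. This does not decrease the overlap with $P_0$.

Lemma 4.1, with $\theta_0=0$, gives $\theta_1+Z_1+G=Z_0-h+G$. By (F2), the law of this vector has relative entropy at most $4L$ with respect to $N(0,2I)$. So the law of $\theta_1/\sqrt2\in K$ satisfies the entropy bound. By convexity of KL, the bound survives randomizing the signs. Call the resulting prior $\pi'$.

Shrink each support point of $\pi'$ radially to norm $\varrho/\sqrt2$, and call the result $\pi$. Let $\ell=dP_\pi/dP_0$. The function $\ln\ell$ is convex and even, and so is $\Psi(\theta)=E_\theta\ln\ell$. Hence $\Psi$ is nondecreasing along rays, and

$$\mathrm{KL}(P_\pi\|P_0)=\int\Psi\,d\pi\le\int\Psi\,d\pi'=\mathrm{KL}(P_{\pi'}\|P_0)-\mathrm{KL}(P_{\pi'}\|P_\pi)\le4L. \qquad\square$$

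**LEMMA 4.4.** *Let $\varepsilon=1$.*

(a) *If $\pi$ is finitely supported in $\mathbb R^n$, $a\in\mathbb R^n$ and $v_k=E_\pi(\theta_k-a_k)^2$, then*
$$\sum_k\min(v_k,v_k^2)\le8\,\mathrm{KL}(P_\pi\|P_a).$$

(b) *If $\theta_k=\pm b_k$ with independent symmetric signs, then $\mathrm{KL}(P_\pi\|P_0)\le\frac12\sum_kb_k^4$.*

PROOF. For (a), let $N=N(a,I+\operatorname{diag}(v_k))$. Then

$$\mathrm{KL}(P_\pi\|P_a)\ge\int\ln\frac{dN}{dP_a}\,dP_\pi=\frac12\sum_k\big(v_k-\ln(1+v_k)\big)\ge\sum_k\frac{v_k^2}{4(1+v_k)},$$

which implies the claim. For (b), $\mathrm{KL}(P_\pi\|P_0)\le\ln E_0(dP_\pi/dP_0)^2=\sum_k\ln\cosh b_k^2$. $\square$

*Proof of* (ii). We condition on part of the data until the posterior is hard to distinguish from its mean. This is a form of the localization used by Eldan (2020).

Let $\varepsilon=1$ and $0<\varrho<\varrho_K(1,L)$, and take $\pi$ from Lemma 4.3. Put $m=2\lceil32\sqrt L\rceil$. Given $\theta\sim\pi$, let $X_1,\dots,X_m$ be independent with law $N(\theta,mI)$. Let $\nu_i$ be the posterior given $X_1,\dots,X_i$, and let $a^{(i)}$ be its mean. Put

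$$b_i=E\|a^{(i)}\|^2,\qquad d_i=E\,\mathrm{KL}\big(P^{\sqrt m}_{\nu_i}\,\|\,P^{\sqrt m}_{a^{(i)}}\big).$$

The average of all the $X_i$ is sufficient and has noise level 1. The chain rule therefore gives

$$\sum_{i=0}^{m-1}\Big(d_i+\frac{b_i}{2m}\Big)=\mathrm{KL}(P_\pi\|P_0)\le4L.$$

The sequence $a^{(i)}$ is a martingale, so $b_i$ is nondecreasing. It follows that $b_{m/2}\le16L$.

The gradient of the log density ratio appearing in $d_i$, evaluated at $X_{i+1}$, is $(a^{(i+1)}-a^{(i)})/m$. By (F3), $d_i\le(b_{i+1}-b_i)/(2m)$. Hence some $i<m/2$ has $d_i\le16L/m^2$, and also $b_i\le16L$. Since $m^2d_i+b_i\le32L$, some realization $\nu$ of $\nu_i$, with mean $a$, satisfies

$$\mathrm{KL}(P_\nu^{\sqrt m}\|P_a^{\sqrt m})\le\frac{32L}{m^2}\le\frac1{128},\qquad\|a\|^2\le32L. \tag{4.2}$$

Apply Lemma 4.4(a) after rescaling, with $v_k=\operatorname{Var}_\nu(\theta_k)/m$. It shows that every $v_k<1$ and that $\sum_k\operatorname{Var}_\nu(\theta_k)^2\le256L$. The set $S=\{k:|a_k|>1\}$ has at most $32L$ elements. By the Cauchy–Schwarz inequality,

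$$E_\nu\sum_{k\in S}\theta_k^2\le32L+(32L\cdot256L)^{1/2}\le128L. \tag{4.3}$$

Set the coordinates in $S$ to zero and multiply the others by independent random signs. This turns $\nu$ into a prior $\nu'$ on $K$, and the point $a$ into a prior $\nu''$. The operation can be performed on the data, by replacing the coordinates in $S$ with fresh noise and randomizing the other signs. So (4.2) and (F1) give $\mathrm{TV}(P^{\sqrt m}_{\nu'},P^{\sqrt m}_{\nu''})\le1/16$.

By Lemma 4.4(b), $\mathrm{KL}(P^{\sqrt m}_{\nu''}\|P^{\sqrt m}_0)\le\|a\|^2/(2m^2)\le1/256$. Therefore $\mathrm{TV}(P^{\sqrt m}_{\nu'},P^{\sqrt m}_0)\le1/8$.

By (4.3), the inequality $\|\theta\|\ge\varrho/\sqrt2-32\sqrt L$ holds with $\nu'$-probability at least $7/8$. Since $\sqrt m\le9L^{1/4}$, (2.1) gives

$$\varrho/\sqrt2-32\sqrt L\le\varrho_K(\sqrt m)\le9\varrho_K(L^{1/4}).$$

This proves (ii). $\square$

*Proof of* (iii). Put $\varepsilon'=\varepsilon L^{1/4}$ and take $0<\varrho<\varrho_K(\varepsilon')$. Lemma 4.3 gives a prior with relative entropy at most $4\ln2<3$ at noise level $\varepsilon'$. Let $v_k=E\theta_k^2/\varepsilon'^2$. By Lemma 4.4(a), $\sum\min(v_k,v_k^2)\le24$, and so $\sum v_k^2\le24^2$.

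Quadratic convexity and solidity show that $b_k=(E\theta_k^2)^{1/2}/6$ defines an element of $K$. It satisfies

$$\|b\|\ge\varrho/9,\qquad\sum_k(b_k/\varepsilon)^4\le4L/9.$$

By Lemma 4.4(b) and (F1), the random-sign prior built on $b$ has overlap at least $\frac12e^{-2L/9}>e^{-L}$ with $P_0^\varepsilon$. Hence $\varrho_K(\varepsilon,L)\ge\varrho/9$. $\square$

### 4.3. Proof of Theorem 2.2

Use the notation of Section 3.2. Since $\mathscr K$ is a scale, any finite subset of $\Theta_{\mathscr K,j}$ lies in a single set $\mathscr F(K,2^{-j})$ with $\varrho_K(\varepsilon,L)<2^{-j}$. By (3.1),

$$\gamma_\varepsilon(\mathscr H,\Theta_{\mathscr K,j})\le e^{-L}=(\ln\varepsilon^{-2})^{-3}.$$

Consequently $\alpha(\phi_\varepsilon)\le(J+1)e^{-L}\ln\varepsilon^{-2}$.

Suppose that $K\in\mathscr K$ and

$$\max\{\varepsilon,\varrho_K(\varepsilon,L)\}\le R<1. \tag{4.4}$$

Let $j\le J$ be the largest index with $\varrho_K(\varepsilon,L)<2^{-j}$. Then $2^{-j}\le2R$, so $\mathscr F(K,2R)\subset\Theta_{\mathscr K,j}$ and $\beta(\phi_\varepsilon,K,2R)\le e^{-L}$. For $\varepsilon\le e^{-4}$ we have $J+2\le\ln\varepsilon^{-2}$. Thus (4.4) implies

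$$\alpha(\phi_\varepsilon)+\beta(\phi_\varepsilon,K,2R)\le1/\ln\varepsilon^{-2}. \tag{4.5}$$

Finally, $L=3t_\varepsilon^4$. Theorem 2.1 and the scaling inequalities of Section 2.2 give $\varrho_{K_\sigma}(\varepsilon,L)\le R_\sigma$ in both cases. So (4.4) holds with $R=R_\sigma$. $\square$

### 4.4. Proof of Theorem 2.3

The next lemma says that two smoothed functions are nearly uncorrelated unless they depend on the same coordinates. Its proof follows the hypercontractive method for influences; compare Benjamini, Kalai and Schramm (1999) and Cordero-Erausquin and Ledoux (2012).

**LEMMA 4.5.** *For bounded Lipschitz functions $u,v$ on $\mathbb R^n$, under the standard normal law,*

$$\operatorname{Cov}(Q_{1/3}u,Q_{1/3}v)\le\frac19\Big(\|u\|_2\|v\|_2\sum_k\|\partial_ku\|_1\|\partial_kv\|_1\Big)^{1/2}.$$

PROOF. Let $u=\sum_du_d$ and $v=\sum_dv_d$ be the Hermite expansions. Then $Q_ru=\sum_dr^du_d$, and

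$$\sum_kE[\partial_ku\;Q_s\partial_kv]=\sum_{d\ge1}d\,s^{d-1}E[u_dv_d]. \tag{4.6}$$

The covariance in question is the integral of (4.6) over $0\le s\le1/9$.

For such $s$ put $b=\sqrt{3s}$, so that $Q_s=Q_bQ_{1/3}Q_b$. We use (F4), the inequality $\|w\|_{4/3}^2\le\|w\|_1\|w\|_2$, and the fact that $Q_b$ contracts $L_1$. They give

$$E[\partial_ku\;Q_s\partial_kv]\le\big(\|\partial_ku\|_1\|\partial_kv\|_1\big)^{1/2}\big(\|Q_b\partial_ku\|_2\|Q_b\partial_kv\|_2\big)^{1/2}.$$

Since $b^2\le1/3$, identity (4.6) yields

$$\sum_k\|Q_b\partial_ku\|_2^2=\sum_{d\ge1}d\,b^{2(d-1)}\|u_d\|_2^2\le\|u\|_2^2,$$

and likewise for $v$. Sum over $k$, apply the Cauchy–Schwarz inequality twice, and integrate in $s$. $\square$

Rescale to $\varepsilon=1$. Put $L=\ln m$ and $\lambda=6\delta$. We may assume $\lambda\le1$, since otherwise the theorem is trivial for $C\ge36$.

*Step 1. Flattening the priors.* For each $j$ take the prior of Lemma 4.3 with $\varrho=r_j$, and let $v_k=E\theta_k^2$. By Lemma 4.4(a), $\sum\min(v_k,v_k^2)\le32L$, and so $\sum v_k^2\le(32L)^2$.

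Set to zero all coordinates with $v_k>\sqrt m/r_j^2$. The expected energy removed is at most $(32L)^2r_j^2/\sqrt m$. The initial energy was $r_j^2/2$. So the remaining vector has norm at least $r_j/2$, except with probability at most

$$\eta=4(32L)^2/\sqrt m .$$

Multiply the remaining vector by $\lambda$, and call its law $\pi_j$. This is a sign-invariant prior on $K_j$. Deleting coordinates does not increase the relative entropy, so (F3) gives

$$\mathrm{KL}(P_{\pi_j}\|P_0)\le4\lambda^2L. \tag{4.7}$$

The variances $v_{jk}=E_{\pi_j}\theta_k^2$ satisfy $\sum_kv_{jk}\le r_j^2$ and $\max_kv_{jk}\le\sqrt m/r_j^2$. Since the radii at least double,

$$\sum_kv_{ik}v_{jk}\le\sqrt m\;4^{-|i-j|}. \tag{4.8}$$

*Step 2. Truncating the likelihood ratios.* Let $\ell_j=dP_{\pi_j}/dP_0$ and $u_j=\min(\ell_j,\sqrt m)$. The function $u_j$ is Lipschitz because $\nabla\ln\ell_j$ is bounded. Also $\|u_j\|_2^2\le\sqrt m$.

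Under $P_{\pi_j}$, the negative part of $\ln\ell_j$ has mean at most 1. By (4.7) and Markov's inequality,

$$1\ge E_0u_j\ge1-P_{\pi_j}(\ln\ell_j>L/2)\ge1-8\lambda^2-2/L. \tag{4.9}$$

Sign invariance gives

$$\ell_j(x)=E_{\pi_j}\prod_ke^{-\theta_k^2/2}\cosh(\theta_kx_k).$$

For a standard normal $\xi$ and $b\ge0$ we have $e^{-b^2/2}E|\sinh(b\xi)|=P(|\xi|\le b)\le b$. Therefore

$$\|\partial_ku_j\|_1\le\|\partial_k\ell_j\|_1\le v_{jk}.$$

Lemma 4.5 and (4.8) now give, for all $i$ and $j$,

$$\operatorname{Cov}(Q_{1/3}u_i,Q_{1/3}u_j)\le\tfrac19\sqrt m\;2^{-|i-j|}.$$

Hence $\bar u=m^{-1}\sum_jQ_{1/3}u_j$ has variance at most $m^{-1/2}$ under $P_0$.

*Step 3. Mixing.* Choose $j$ uniformly, draw $\theta\sim\pi_j$, and use the signal $\theta/3$. With probability at least $1-\eta$, this signal lies in $\mathscr F(K_j,\delta r_j)$. The likelihood ratio of the mixture is

$$\bar\ell=m^{-1}\sum_jQ_{1/3}\ell_j\ge\bar u.$$

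By (4.9),

$$E_0\min(1,\bar\ell)\ge E_0\bar u-E_0|\bar u-E_0\bar u|\ge1-288\delta^2-2/L-m^{-1/4}.$$

The sum of errors in the theorem is at least this quantity minus $\eta$. Both $m^{-1/4}$ and $\eta$ are $O(1/\ln m)$, which completes the proof. $\square$

### 4.5. Proof of Theorem 2.4

Part (iii) follows from Theorem 2.1 with $L=t_\varepsilon^4$, because regularity gives $\varepsilon t_\varepsilon^2=o(\varrho_{K_s}(\varepsilon))$ uniformly in $s$. Together with (2.1), it shows that

$$\varrho_s^*(\varepsilon)=\varepsilon^{a(s)}(\ln\varepsilon^{-1})^{O(1)}\quad\text{uniformly in }s. \tag{4.10}$$

Next, every solid class satisfies

$$\varrho_K(\varepsilon,6L)\le15\,\varrho_K(\varepsilon,L),\qquad L\ge1. \tag{4.11}$$

To see this, take $0<\varrho<\varrho_K(\varepsilon,6L)$ and divide the signal of Lemma 4.3 by 10. Its norm is then at least $\varrho/15$. By (F3), its relative entropy is at most $L/4$. By (F1), its overlap with the null is at least $\frac12e^{-L/4}>e^{-L}$.

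By (4.10) and (4.11), condition (4.4) holds with $R=15\varrho_s^*(\varepsilon)$ for all $s$ once $\varepsilon$ is small. So (4.5) proves (i).

For (ii), let $m=\lceil(\ln\varepsilon^{-2})^{1/2}\rceil$. Choose $s_1,\dots,s_m$ so that $a(s_j)$ decreases in equal steps from $\max a$ to $\min a$. Put $r_j=\varrho^*_{s_j}(\varepsilon)/16$. By (4.11), $r_j<\varrho_{K_{s_j}}(\varepsilon,\ln m)$. By (4.10), for some $c>0$ and all small $\varepsilon$,

$$r_{j+1}/r_j\ge\exp\big(c\sqrt{\ln\varepsilon^{-1}}\big)\,(\ln\varepsilon^{-1})^{-O(1)}\ge2 .$$

Theorem 2.3 with $\delta=16\delta_\varepsilon$ gives (ii). $\square$

### 4.6. Proof of Theorem 2.5

We first show that each problem (3.3) has $\gamma_\varepsilon\le e^{-L}$. Suppose not. By (3.1) and nesting, $\gamma_\varepsilon(\Theta_0,\Theta_1)>e^{-L}$ for subsets $\Theta_0,\Theta_1$ of the two hypotheses that lie in one class $K_\sigma$ with $R_\sigma'\le2^{-j}$.

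The sets $\Theta_0$ and $\Theta_1+\Delta$ of Lemma 4.2 lie in $3K_\sigma$. The values of $F$ on them are separated by a gap of length at least

$$2^{-j}-\Omega_\sigma(8\varepsilon\sqrt L)>2r_\sigma(5\varepsilon L^{1/4}).$$

At noise level $5\varepsilon L^{1/4}$, compare a nearly minimax estimator with the midpoint of this gap. The resulting test has total error at most $1/2$, which contradicts Lemma 4.2.

Now let $f\in K_\sigma$. We may assume $R'_\sigma\le1$, since otherwise $|\hat F-F(f)|\le4R'_\sigma$ always holds. Let $j^*$ be the largest integer with $R_\sigma'\le2^{-j^*}$. Then $j^*\le J$, and $f\in K^{(j)}$ for all $j\le j^*$.

For each $1\le j\le j^*$, at most three possible intervals $I_{j-1}$ contain $F(f)$. They involve at most six tests, each of which errs under $f$ with probability at most $e^{-L}$. If none of these tests errs, induction on $j$ gives $F(f)\in I_{j^*}$. This interval contains $\hat F$ and has length $2^{1-j^*}<4R_\sigma'$. $\square$

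### 4.7. Proof of Proposition 2.6

Let $\{e_{ij}:1\le j\le i\}$ be an orthonormal system, and let $V$ be an infinite-dimensional subspace orthogonal to it. Define $K_a$ as the convex hull of $0$ and all the vectors

$$2^{-i}e_{ij}+2^{-j}v,\qquad ai\le j\le i,\quad v\in V,\quad\|v\|\le1.$$

These classes form a scale. Any $f\in K_a$ has the form $\sum\lambda_{ij}(2^{-i}e_{ij}+2^{-j}v_{ij})$, with $\lambda_{ij}\ge0$ and $\sum\lambda_{ij}\le1$. In particular, $\|f\|\le2\sum\lambda_{ij}2^{-j}$.

Let $i_0=\lceil\log_2\varepsilon^{-1}\rceil$, and consider the normal statistic

$$T=\sum_{i\le i_0}\ \sum_{ai\le j\le i}2^{i-j}\int e_{ij}\,dX.$$

Its mean is $\sum_{i\le i_0}\sum_j\lambda_{ij}2^{-j}\ge\|f\|/2-\varepsilon^a$. Its standard deviation is $O(\varepsilon2^{(1-a)i_0})=O(\varepsilon^a)$. Thresholding $|T|$ gives the rate bound $C\varepsilon^a$, both for $K_a$ and for $K_a\cup(-K_a)$.

For the lower bound, choose $i$ with $\varepsilon t_\varepsilon^2/4<2^{-i}\le\varepsilon t_\varepsilon^2/2$. Draw $j$ uniformly from the $m\asymp\ln\varepsilon^{-2}$ integers in $[i/3,2i/3]$. Independently, draw $v$ uniformly from $n$ orthonormal vectors of $V$. The signal $f=2^{-i}e_{ij}+2^{-j}v$ lies in $K_a$ for $a=j/i$, and

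$$\|f\|\ge2^{-ai}\ge(\varepsilon t_\varepsilon^2/4)^a.$$

If $f'$ is an independent copy of $f$, the second moment of the likelihood ratio under the null is $E\exp(\langle f,f'\rangle/\varepsilon^2)$. As $n\to\infty$, it tends to

$$1+\frac{\exp(4^{-i}\varepsilon^{-2})-1}{m}\le1+\frac{(\ln\varepsilon^{-2})^{1/4}}m=1+o(1).$$

With $n=n(\varepsilon)$ large enough, the mixture is therefore within $o(1)$ of $P_0^\varepsilon$ in total variation. $\square$
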